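# Sharp Limits for Computing Starting Partitions in Transformed Density Rejection

Claude

*Autonomous unpublished manuscript*

**Abstract** Transformed density rejection needs a starting partition in which each interval holds at most one inflection point of the transformed density. We ask when a program can supply it. Our programs use exact real arithmetic, elementary functions, the integer part and a solver for polynomial equations. They have no time limit, but no exact solver for transcendental equations. For mixtures of at most $n$ normal densities and a fixed transformation $T_c$, $-1<c\le0$, such a program exists if and only if $n\le2$. If each interval may have its own transformation and up to $k$ inflection points, it exists if and only if $n\le k+2$. When the inflection points are zeros of a polynomial of degree $d$, equations of degree $\lfloor d/(k+1)\rfloor$ suffice. If this degree is at least five, it cannot be lowered for algebraic programs with bounded running time, even with radicals.

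**Keywords** Nonuniform random variate generation · transformed density rejection · inflection points · real number model · lower bounds

**Mathematics Subject Classification** 65C10 · 68Q17 · 12H05

## 1 Introduction

Transformed density rejection samples from a density $f$ by bounding a transformed density $T\circ f$ with straight lines, which are mapped back to a hat and a squeeze. Gilks and Wild (1992) did this for concave $\log f$, and Hörmann (1995) for a family of transformations $T_c$. Evans and Swartz (1998) admitted convex pieces, provided that the inflection points are known exactly.

Botts (2010) and Botts et al (2013) showed that it is enough to *separate* the inflection points. Hörmann and Leydold (2022) later removed the need for second derivatives, but the separating partition is still left to the user. Botts et al suggest reading it from a plot, and they name its selection as a topic for further research. For the generalized inverse Gaussian distribution they obtain it either by a numerical root search or by combining two transformations.

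In this paper we determine how far this step can be automated in the real number model customary in the field (Devroye 1986), strengthened by a polynomial solver. Our test class consists of normal mixtures. They are easy to sample by composition, but a general-purpose setup would have to handle them. With one transformation $T_c$, a partition can be computed for two components and not for three. A second transformation raises the limit to three components, and no further choice of transformations raises it again. Each additional inflection point tolerated per interval then gains exactly one component. We also find the algebraic degree of the problem when the inflection points are zeros of a polynomial. We know of no earlier lower bounds for starting partitions.

Proofs that an equation has no elementary solution go back to Liouville; see Rosenlicht (1969). Our task differs in that a separating point need not solve any equation. We therefore study curves of parameters along which inflection points collide, and show that no program can detect these curves. The main tool is a theorem of Ax (1971). We apply it to towers of exponentials and logarithms in the way Chow (1999) applies Schanuel's conjecture. Following the computation path of a generic input is a standard device in the model of Blum et al (1989). The construction for polynomials iterates the isolator polynomials of Sederberg and Chang (1994).

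Section 2 states the main result and proves a general lower bound. Section 3 gives the matching algorithm. Section 4 constructs the hard mixtures and treats the polynomial case.

## 2 The Lower Bound

### 2.1 The model and the main result

A *transformation* is a twice differentiable map $T:(0,\infty)\to\mathbb R$ with $T'>0$. The usual choices on unbounded domains are $T_0=\log$ and $T_c(y)=-y^c$ for $-1<c<0$. Writing $g=f'/f$, we see that $(T_c\circ f)''$ is a positive multiple of
$$F_c=g'+c\,g^2. \tag{1}$$

Let $\mathcal T$ be a set of transformations. A finite set of points is a *$(k,\mathcal T)$-partition* for $f$ if, on each open interval into which it cuts the domain, $(T\circ f)''$ changes sign at most $k$ times for some $T\in\mathcal T$.

An *algorithm* is a program that stores real numbers exactly and may use countably many real constants. Its operations are

- arithmetic, the integer part, and branching on the sign ($-$, $0$ or $+$) of a number;
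- $\exp$, $\log$, $\sin$, $\cos$ and $\arctan$;
- listing the real roots of a polynomial of any degree whose coefficients have been computed.

An undefined operation returns 0. Loops are unrestricted, so bisection and Newton's method are included, with any stopping rule built from these operations.

**Theorem 1** *Consider mixtures of at most $n$ normal densities, given by their weights, means and variances.*

*(a) Let $\mathcal T=\{T_c\}$ with $-1<c\le0$. An algorithm that returns a $(1,\mathcal T)$-partition for every such mixture exists if and only if $n\le2$.*

*(b) Let $k\ge0$, and let $\mathcal T$ be any set of transformations that contains $T_c$ for two values of $c\in(-1,0]$. An algorithm that returns a $(k,\mathcal T)$-partition for every such mixture exists if and only if $n\le k+2$.*

*Both impossibility statements already hold for suitable fixed means and variances, with the weights as the only input.*

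The algorithms are given in Section 3. The impossibility statements follow from Theorem 2 below and the examples in Sections 4.1 and 4.2.

### 2.2 Conditions

Let $f_t$, $t\in\mathbb R^r$, be a family of densities, where $r\geq1$. Let $\xi,u_1,\dots,u_r,E_1,\dots,E_r$ be real analytic functions of $s$ on an open interval $J$. We assume that they are algebraic over $\mathbb C(s)$ and that $E_j>0$. Define a curve $\gamma:J\to\mathbb R^r$ by
$$\gamma_j=\ell_j-u_j,\qquad \ell_j=\log E_j. \tag{2}$$

**Condition 1** Neither $\xi$ nor any nontrivial integer combination of $u_1,\dots,u_r$ is constant.

**Condition 2** No nontrivial integer combination of $\ell_1,\dots,\ell_r$ is constant.

**Condition 3** Let $s\in J$ and $\eta>0$. Every neighborhood of $\gamma(s)$ contains a nonempty open set of $t$ such that, for all $T\in\mathcal T$, $(T\circ f_t)''$ changes sign more than $k$ times in $(\xi(s)-\eta,\xi(s)+\eta)$.

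Thus $\xi(s)$ is the place where inflection points collide as $t$ approaches $\gamma(s)$.

**Theorem 2** *Under Conditions 1–3, every algorithm with input $t$ has one of the following defects.*

*(i) On a nonempty open set of inputs it halts with an output that is not a $(k,\mathcal T)$-partition for $f_t$.*

*(ii) For all but countably many $s\in J$ it does not halt at $\gamma(s)$, and its running time tends to infinity as $t\to\gamma(s)$.*

### 2.3 Elementary functions along the curve

We use the following form of the theorem of Ax (1971). If $z_1,\dots,z_N$, $N\ge1$, are germs of analytic functions of one variable that are linearly independent over $\mathbb Q$ modulo constants, then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(z_1,\dots,z_N,e^{z_1},\dots,e^{z_N})\ge N+1. \tag{3}$$

Fix $s_0\in J$. Let $\mathcal O$ be the integral domain of germs of complex-valued analytic functions at $t^*=\gamma(s_0)$. For $h\in\mathcal O$ write $\bar h=h\circ\gamma$, a germ at $s_0$. A *tower* is a ring
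$$A_m=\mathbb C[t_1,\dots,t_r,y_1,e^{y_1},\dots,y_m,e^{y_m}]\subset\mathcal O$$
in which the $y_i$ are linearly independent over $\mathbb Q$ modulo constants and, for each $i$, one of $y_i$ and $e^{y_i}$ is algebraic over $A_{i-1}$.

**Lemma 1** *Assume Conditions 1 and 2, and let $h\in\mathcal O$ be algebraic over a tower. Then $\bar h\ne\xi$, and $\bar h=0$ implies $h=0$.*

*Proof* Let $(I_m)$ be the statement that $\ell_1,\dots,\ell_r,\bar y_1,\dots,\bar y_m$ are linearly independent over $\mathbb Q$ modulo constants. We first derive the lemma for $A_m$ from $(I_m)$.

Since $\xi$ is algebraic and not constant, $s$, $u_j$ and $E_j$ are algebraic over $\mathbb C(\xi)$. By (2), all of $\ell_j,e^{\ell_j},\bar y_i,e^{\bar y_i}$ are then algebraic over $\bar A_m[\xi]$. By (3) this ring has transcendence degree at least $r+m+1$. On the other hand,
$$\operatorname{trdeg}\bar A_m\le\operatorname{trdeg}A_m\le r+m.$$
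So equality holds throughout, and $\xi$ is transcendental over $\bar A_m$. The map $A_m\to\bar A_m$ is a surjection between finitely generated domains of equal transcendence degree, and hence is injective.

A nonzero $h$ that is algebraic over $A_m$ satisfies an equation $\sum a_ih^i=0$ with $a_i\in A_m$ and $a_0\ne0$. As $\bar a_0\ne0$, the germ $\bar h$ is nonzero and algebraic over $\bar A_m$. This gives both assertions.

It remains to prove $(I_m)$ by induction. Statement $(I_0)$ is Condition 2. Suppose that $(I_{m-1})$ holds and $(I_m)$ fails. Then
$$\sum_j q_j\ell_j+\bar h=\text{const},\qquad h=\sum_i n_iy_i,$$
with integer coefficients and $n_m\ne0$. The germ $h$ is not constant, and one of $h$ and $e^h$ is algebraic over $A_{m-1}$. Call this one $z$. Then $\bar z$ is algebraic over $\bar A_{m-1}$.

If all $q_j$ vanish, $\bar z$ is constant. By the lemma for $A_{m-1}$ so is $z$, a contradiction. Otherwise we use the first or the second of the identities
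$$\sum_jq_ju_j=\text{const}-\bar h-\sum_jq_j\gamma_j,\qquad \prod_jE_j^{q_j}=\text{const}\cdot e^{-\bar h},$$
according as $z=h$ or $z=e^h$. Its right side is algebraic over $\bar A_{m-1}$. Its left side is a nonconstant algebraic function of $s$, by Condition 1 or 2. Hence $s$ and $\xi$ are algebraic over $\bar A_{m-1}$, again a contradiction. □

### 2.4 Algorithms near the curve

*Proof of Theorem 2* Consider real analytic functions on open subintervals of $J$ with rational end points. Let $\mathcal E$ be the smallest set of such functions that

- contains the restrictions of $\xi$, of the $\gamma_j$, of the rational constants and of the constants of the algorithm;
- is closed under restriction, arithmetic and the five elementary functions, whenever the result is defined on the whole interval;
- contains every real analytic root of a monic polynomial with coefficients in $\mathcal E$.

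This set is countable. So is the set $J_0$ of all zeros of those members that do not vanish identically. Fix $s_0\in J\setminus J_0$ and $t^*=\gamma(s_0)$.

Given a tower $A$, call a real germ $h\in\mathcal O$ *regular* if it is algebraic over $A$ and $\bar h$ is the germ of a member of $\mathcal E$. If $h$ is regular and $h(t^*)=0$, then $\bar h=0$ by the choice of $s_0$, and so $h=0$ by Lemma 1. Consequently the regular germs form a field $K$, and each of them has constant sign near $t^*$. Moreover $\bar h-\xi$ does not vanish identically, so
$$h(t^*)\ne\xi(s_0)\qquad\text{for all }h\in K. \tag{4}$$

We claim that for every $M$ there are a tower and a neighborhood of $t^*$ in which the first $M$ steps execute the same instructions, and all stored values are given by regular germs. Inputs and constants are regular. For the induction we examine the next operation.

*Arithmetic, tests and integer parts.* Signs are constant near $t^*$. This settles tests, and also whether a division or a logarithm is defined. Arithmetic stays in $K$. The germ $h-\lfloor h(t^*)\rfloor$ either is zero or takes values in $(0,1)$, so $\lfloor h\rfloor$ is constant near $t^*$.

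*Elementary functions.* To obtain $e^h$, $\log h$, the pair $\sin h,\cos h$, or $\arctan h$, put $y=h$, $\log h$, $ih$, or $2i\arctan h$, respectively. In the last case $e^y=(1+ih)/(1-ih)$. In every case one of $y$ and $e^y$ is algebraic over $A$. If $y$ is a rational combination of the $y_i$ plus a constant, both are algebraic over $A$. Otherwise we append $y$ to the tower. The result is then regular.

*Roots.* A polynomial of degree at most zero in $K[X]$ needs no discussion. Any other $P\in K[X]$ has a monic squarefree part $P_0$, which has the same roots as $P$ for $t$ near $t^*$. The discriminant of $P_0$ is a nonzero element of $K$ and so does not vanish at $t^*$. Hence the real roots are locally constant in number and analytic in $t$. They are regular.

This proves the claim. Suppose that the algorithm halts at $\gamma(s_0)$ for some $s_0\notin J_0$. Near this input it returns a fixed number of points, which depend continuously on $t$. By (4) they avoid a fixed interval around $\xi(s_0)$ for all $t$ in some neighborhood. Condition 3 now gives (i). If there is no such $s_0$, the claim gives (ii). □

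*Remark 1* Discarding degenerate inputs does not remove the problem. An algorithm that halts with a correct answer on a dense set of inputs avoids (i). By (ii), its running time on that set is unbounded near $\gamma(s)$.

*Remark 2* Randomization without error does not help either. Once drawn, the random numbers are constants. If every input has probability zero of a wrong output, then almost surely no rational input gets one, and (i) fails. By Fubini's theorem, for almost every $s$ the algorithm almost surely runs forever at $\gamma(s)$.

## 3 The Algorithm

We now prove the existence statements of Theorem 1. After merging equal components, write
$$f=\sum_jw_j\varphi_j,\qquad \varphi_j(x)=e^{-a_j(x-\mu_j)^2/2},\qquad w_j,a_j>0.$$
With $g_j=-a_j(x-\mu_j)$ and $p_j=w_j\varphi_j/f$ we have
$$g=\sum_jp_jg_j,\qquad g'=-\sum_jp_ja_j+\sum_jp_j(g_j-g)^2. \tag{5}$$

### 3.1 The tails

Let component $*$ have the smallest $a_j$ and, among those, the largest mean. For $j\ne*$ put $R_j=w_j\varphi_j/(w_*\varphi_*)$ and $d_j=g_j-g_*$. Each $d_j$ is affine, nonincreasing and eventually negative. For $c\le0$, (5) gives
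$$F_c\le g'\le-a_*+\sum_{j\ne*}R_jd_j^2,\qquad (R_jd_j^2)'=R_jd_j\,(d_j^2+2d_j').$$
Starting from $b=1$, double $b$ until it exceeds all means and, at $x=b$,
$$d_j<0,\quad d_j^2+2d_j'>0\quad(j\ne*),\qquad \sum_{j\ne*}R_jd_j^2<a_*.$$
This search ends, and the inequalities persist for $x\ge b$. Hence $T_c\circ f$ is concave and strictly decreasing on $[b,\infty)$. We treat the left tail likewise and keep the larger $b$.

### 3.2 Subdivision

Let $\mathcal C$ consist of the one or two values of $c$ in Theorem 1. Call $x$ *exceptional* if $F_c$ has a zero of order greater than $k$ at $x$ for every $c\in\mathcal C$. Suppose that we know a finite set $Z$ containing all exceptional points.

Put $H_c=f^2F_c=ff''+(c-1)f'^2$. Its derivatives are sums of polynomials times products $\varphi_j\varphi_l\le1$. We can therefore compute bounds $M_{c,i}\ge|H_c^{(i)}|$ on $[-b,b]$. As $H_c$ is analytic and negative in the tails, we can also compute its order of vanishing at each point of $Z$, by testing successive derivatives.

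An interval $[x_l,x_r]$ *passes test $(c,i)$* if
$$|H_c^{(i)}(x_l)|>M_{c,i+1}(x_r-x_l).$$
Then $H_c^{(i)}$ has no zero in it. By Rolle's theorem $H_c$ has at most $i$ zeros there, counted with multiplicity.

**Algorithm** `Partition`

1. Compute $b$ and cut $[-b,b]$ at the points of $Z$.
2. Accept an interval with transformation $T_c$, $c\in\mathcal C$, if it passes test $(c,i)$ for some $i\le k$.
3. Also accept it with $T_c$ if it has an end point $z\in Z$ and passes test $(c,i)$, where $i$ is the order of $H_c$ at $z$.
4. Bisect all remaining intervals and repeat from Step 2 until none is left.
5. Return the accepted intervals and the two tails.

An interval accepted in Step 3 contains no zero of $H_c$ other than $z$, so the output is valid. For $k=1$ it satisfies all of Condition 4 of Botts et al (2013), including the requirements on end points and tails.

If the algorithm did not halt, there would be nested rejected intervals shrinking to a point $x$. If $x\notin Z$, then $H_c^{(i)}(x)\ne0$ for some $c\in\mathcal C$ and $i\le k$, and Step 2 accepts the short ones. If $x\in Z$, it is an end point of each of them, and Step 3 accepts the short ones. So the algorithm halts. It remains to find $Z$.

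### 3.3 Two transformations and at most $k+2$ components

At an exceptional point $x$, both $g'$ and $g^2$ vanish to order at least $k+1$, by (1). Hence $g(x)=0$, and $f'=fg$ vanishes to order at least $k+2$. As there are at most $k+2$ components, the Wronskian of the $\varphi_j'$ vanishes at $x$.

This Wronskian equals $W\prod_j\varphi_j$ for a computable polynomial $W$. The $\varphi_j'$ are linearly independent analytic functions, so $W\ne0$. We take for $Z$ the real roots of $W$.

### 3.4 One transformation and at most two components

Now $k=1$. For a single component $F_c<0$. For two, put $E=w_1\varphi_1/(w_0\varphi_0)$ and $d=g_1-g_0$. Then $d$ is a nonzero polynomial and $E'=dE$. By (5),
$$(1+E)^2F_c=A+BE+CE^2,$$
where
$$A=-a_0+cg_0^2,\qquad B=-a_0-a_1+d^2+2cg_0g_1,\qquad C=-a_1+cg_1^2.$$
At an exceptional point this quadratic in $E$ shares a root with
$$A'+(B'+dB)E+(C'+2dC)E^2.$$
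Their resultant is a polynomial in $x$. If it is nonzero, we take its real roots for $Z$.

Otherwise the two quadratics have a common root $\alpha$ that is algebraic over $\mathbb R(x)$, and $\alpha\ne0$ because $A\ne0$. Differentiating $A+B\alpha+C\alpha^2=0$ and subtracting the second equation gives
$$(B+2C\alpha)(\alpha'-d\alpha)=0.$$
The nonzero solutions of $\alpha'=d\alpha$ are transcendental, so $B^2=4AC$.

For $c<0$, $A$ has the simple roots $\mu_0\pm i(|c|a_0)^{-1/2}$. If $AC$ is a square, $C$ has the same roots and the components coincide, which we have excluded. For $c=0$, $B$ must be constant. Then $d$ is a nonzero constant, $a_0=a_1$ and $B=2a_0$. Thus $(1+E)^2F_0=-a_0(1-E)^2$, and we take for $Z$ the zero of the affine function $\log E$.

## 4 Examples

In the first two examples
$$f_t=\varphi_0+\sum_{j=1}^re^{t_j}\varphi_j.$$
An algorithm that expects normalized weights can be preceded by their computation from $t$, so Theorem 2 covers it.

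We choose a point $\xi(s)$ and a positive probability vector $p(s)$, and put
$$E_j=p_j/p_0,\qquad u_j=\log\frac{\varphi_j(\xi)}{\varphi_0(\xi)}. \tag{6}$$
For $t=\gamma(s)$, the weights $p_j$ in (5) then take the values $p_j(s)$ at $x=\xi(s)$.

### 4.1 Location mixtures and arbitrary transformations

Let $r=k+2$, and let all $r+1$ components have variance 1 and distinct means. Let $L_0,\dots,L_r$ be the Lagrange basis polynomials for the nodes $\mu_0,\dots,\mu_r$. With $Y$ standard normal, put
$$\xi(s)=s,\qquad p_j(s)=\mathbb E\,L_j(s+Y).$$
Each $p_j$ is a polynomial of degree $r$, and
$$\sum_jp_j(s)Q(\mu_j)=\mathbb E\,Q(s+Y)\qquad\text{whenever }\deg Q\le r. \tag{7}$$

If the means are the zeros of the Hermite polynomial $He_{r+1}$, the $p_j(0)$ are the Gauss–Hermite weights and hence positive. We choose means that are algebraically independent over $\mathbb Q$, and so close to these zeros that all $p_j$ are positive on an interval $J$.

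*Condition 1.* This holds because $u_j=(\mu_j-\mu_0)s+\text{const}$.

*Condition 2.* It suffices to show that no two of the $p_j$ have a common complex root, since the order of $\prod_iE_i^{q_i}$ at a root of $p_j$ is then a nonzero multiple of $q_j$. For $i\ne j$ let
$$R(y)=\prod_{l\ne i,j}(y-\mu_l),\qquad S(s)=\mathbb E\,R(s+Y).$$
Integration by parts shows that $p_i$ and $p_j$ are nonzero multiples of $(s-\mu_j)S+S'$ and $(s-\mu_i)S+S'$. A common root is therefore a multiple root of $S$.

The map $R\mapsto S$ is a bijection of the monic complex polynomials of degree $r-1$. So the discriminant of $S$ is a nonzero polynomial in the means, with rational coefficients. It does not vanish for our choice of means.

*Condition 3.* Let $f=f_{\gamma(s)}$. Since $\varphi_j^{(i)}(x)=He_i(\mu_j-x)\varphi_j(x)$, (7) gives
$$\frac{f^{(i)}(s)}{f(s)}=\mathbb E\,He_i(Y)=0,\qquad 1\le i\le r.$$
Applying (7) to $He_{r+1}(y-s)-\prod_j(y-\mu_j)$ gives
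$$\frac{f^{(r+1)}(s)}{f(s)}=-\mathbb E\prod_j(s+Y-\mu_j).$$
This is a nonzero polynomial in $s$, and we shrink $J$ to avoid its roots.

A linear combination $h$ of the $\varphi_j$ is determined by $h(s),\dots,h^{(r)}(s)$, because the matrix $\big(He_i(\mu_j-s)\big)_{i,j=0}^r$ has a Vandermonde determinant. For small $\varepsilon>0$ impose
$$h(s)=f(s),\qquad h'(s)=h'(s+\varepsilon)=\dots=h'(s+(r-1)\varepsilon)=0.$$
Written with divided differences, this linear system tends to a nonsingular system whose solution is $f$. So for small $\varepsilon$ it has a solution, whose weights tend to those of $f$.

As $h^{(r+1)}$ has no zero near $s$, Rolle's theorem shows that the $r$ zeros of $h'$ are simple. Thus $h'$ changes sign $k+2$ times arbitrarily near $s$. This persists when the weights are rescaled or slightly perturbed. For every transformation $T$, $(T\circ h)'$ has the sign of $h'$. By the mean value theorem $(T\circ h)''$ changes sign at least $k+1$ times there.

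Theorem 2 now applies with $k+3$ components, which completes the proof of Theorem 1(b). □

*Remark 3* For $k=1$ an explicit choice of means is
$$-\sqrt2,\quad 0,\quad 1,\quad \sqrt3.$$
Here $p(0)\approx(0.254,\,0.462,\,0.180,\,0.104)$, and Condition 1 is clear. Each $S$ has the form $(s-\mu_l)(s-\mu_{l'})+1$, and its roots are simple because no two means differ by 2.

Some arithmetic hypothesis on the means is needed. If they are fixed rationals with common denominator $D$, then $F_0$ is a rational function of $e^{x/D}$, and its zeros can be computed exactly.

### 4.2 Scale mixtures and one transformation

Fix $c\in(-1,0]$ and $k=1$. Take three components with mean 0 and
$$(a_0,a_1,a_2)=(a,1,\sqrt2),$$
where $a>0$ is a small rational number. These densities are symmetric and unimodal.

Let $m$, $v$ and $\kappa$ be the mean, variance and third central moment of the $a_j$ under the weights $p_j$. From $p_j'=-x(a_j-m)p_j$ we get $m'=-xv$ and $v'=-x\kappa$. With $\Delta=v+cm^2$, (5) yields
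$$F_c=-m+x^2\Delta,\qquad F_c'=x\big[3v+2cm^2-x^2(\kappa+2cmv)\big]. \tag{8}$$
Both vanish if $\Delta>0$, $x=\sqrt{m/\Delta}$ and
$$G(p):=(3v+2cm^2)\Delta-m(\kappa+2cmv)=0.$$

We first solve this equation on the edge $p_2=0$, writing $p_1=a\lambda$. There
$$m=a(1+\lambda)+O(a^2),\qquad v=a\lambda+O(a^2),\qquad \kappa=a\lambda+O(a^2).$$
So $G/a^2$ is a polynomial in $(\lambda,a)$ that equals $\lambda(2\lambda-1)$ at $a=0$. For small $a$ it has a simple zero near $\lambda=1/2$. Call the corresponding probability vector $p^*$. At $p^*$ we have $\Delta>0$, and $m/\Delta\to3$ as $a\to0$.

By the implicit function theorem, an analytic algebraic arc $p(s)$ with $G(p(s))=0$ and $p_2(s)=s$ passes through $p^*$. Put $\xi=\sqrt{m/\Delta}$ along it, and let $J=(0,s_1)$ with $s_1$ small.

*Condition 1.* We have $u_j=-(a_j-a)\xi^2/2$, and $(\sqrt2-a)/(1-a)$ is irrational. So we need only show that $\xi$ is not constant. Suppose that it is. Then $v=m/\xi^2-cm^2$ on the arc.

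The first two moments $m$ and $v+m^2$ are affine coordinates on the plane $\sum p_j=1$, so $m$ is not constant on the arc. The third moment $m_3$ is affine in these coordinates, and $\kappa=m_3-3mv-m^3$. On the arc, the bracket in (8) is therefore a cubic polynomial in $m$ with leading coefficient $\xi^2(1-c)(1-2c)\ne0$. It cannot vanish along the arc, a contradiction.

*Condition 2.* As $s\to0$, $\ell_2\to-\infty$ while $\ell_1$ stays bounded. So we need only show that $p_1/p_0$ is not constant. If it were, $G$ would vanish on the whole line through $p^*$ and $e=(0,0,1)$. But $G(e)=2c^2a_2^4$, which settles the case $c\ne0$. For $c=0$,
$$G\big(e+\varepsilon(p^*-e)\big)=\varepsilon\,a_2\sum_{j=0}^1p_j^*(a_2-a_j)^3+O(\varepsilon^2),$$
and the coefficient of $\varepsilon$ is positive.

*Condition 3.* Both $F_c''$ and $\partial F_c/\partial t_1$ are polynomials in $x$ and $p$. On the edge $p_2=0$, up to polynomial multiples of $a$,
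$$F_c/a=-1+\lambda(x^2-1),\qquad \lambda'=-x\lambda,\qquad \partial\lambda/\partial t_1=\lambda.$$
At $p^*$ and $x=\xi(0)$ we thus find, as $a\to0$,
$$\frac{F_c''}{a}=\lambda(x^4-6x^2+3)+O(a)\to-3,\qquad \frac1a\frac{\partial F_c}{\partial t_1}=\lambda(x^2-1)+O(a)\to1.$$
Choose $a$ and then $s_1$ so small that these signs hold on $J$. For $t=\gamma(s)$, $F_c$ then has a strict local maximum with value 0 at $\xi(s)$. A slight increase of $t_1$ creates two sign changes nearby, and they persist under small perturbations of $t$.

Theorem 2 now applies with three components, which completes the proof of Theorem 1(a). □

### 4.3 Inflection points given by a polynomial

If $f'/f$ is rational, so is $F_c$. Its sign changes are then those of a polynomial $P$, and the polynomial solver finds them. Every $P$ occurs in this way: take $c=0$ and $(\log f)''=P$ on a bounded domain. The question is now which equations must be solved.

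**Theorem 3** *Let $q=\lfloor d/(k+1)\rfloor$. Given a nonzero real polynomial $P$ of degree at most $d$, we seek finitely many points that cut $\mathbb R$ into open intervals with at most $k$ sign changes of $P$ each.*

*(a) The real roots of at most $k+1$ polynomials of degree at most $q$ suffice. These polynomials can be computed with a bounded number of arithmetic operations and tests.*

*(b) If $q\ge5$, no algorithm with bounded running time solves the problem using only arithmetic, tests, real radicals of fixed orders, and roots of polynomials of degree less than $q$.*

For $k=1$, part (a) is due to Sederberg and Chang (1994).

*Proof* (a) Keep $q$ fixed. We show by induction on $k$ that if $\deg P<(k+1)(q+1)$, then at most $k+1$ polynomials of degree at most $q$ leave at most $k$ distinct zeros of $P$ in each interval.

Replace $P$ by its squarefree part, of degree $e$. If $e\le q$, return $P$; this covers $k=0$. Otherwise solve $q$ homogeneous linear equations to find $B\ne0$ of degree at most $q$ such that $A=BP'\bmod P$ has degree at most $e-q-1$. We have $A\ne0$, since $P$ and $P'$ are coprime and $\deg B<e$.

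On an interval free of roots of $B$, the values $A=BP'$ at consecutive zeros of $P$ alternate in sign. So $P$ has at most one zero more than $A$ there. As $\deg A<k(q+1)$, we return $B$ together with the polynomials obtained for $A$ and $k-1$.

(b) For $\theta,\delta>0$ let
$$P=\prod_{i=0}^k(x^q+x-\theta-i\delta),$$
and let $\alpha>0$ solve $\alpha^q+\alpha=\theta$. Then $P$ has $k+1$ simple zeros in $[\alpha,\alpha+k\delta]$, so some output $y$ lies in this interval.

The algorithm is a finite computation tree, and this property is a first-order statement about it. By Tarski's transfer principle it holds in every real closed extension of $\mathbb R$. We use the field of Puiseux series in $\delta$ whose coefficients are real Puiseux series in $\theta$. After adjoining $\sqrt{-1}$, the output $y$ lies in a chain of extensions of $\mathbb C(\theta,\delta)$, each of which is cyclic or has degree less than $q$.

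Pass to the residue fields of the $\delta$-adic valuation. Degrees do not increase. Cyclic extensions stay cyclic, because the residue Galois group is a quotient of the decomposition group. The residue of $y$ is $\alpha$, so $\alpha$ lies in a chain of the same kind over $\mathbb C(\theta)$.

The critical points of $x^q+x$ are simple and have distinct critical values. The Galois group of $x^q+x-\theta$ over $\mathbb C(\theta)$ is thus transitive and generated by transpositions, so it is the full symmetric group. For $q\ge5$ the alternating group is simple, is not abelian, and has no proper subgroup of index less than $q$. It is therefore contained in the Galois group over every field of the chain. The polynomial stays irreducible and cannot acquire the root $\alpha$. □

Hence the classical formulas for equations up to degree four yield a partition for all $P$ exactly when $d<5(k+1)$. Passing from located to separated inflection points raises the limit from $d=4$ to $d=9$.

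### 4.4 Generalized inverse Gaussian distribution

Part (a) gives an explicit replacement for the root search of Botts et al (2013). Let
$$f(x)=x^{-\nu}\exp\big(-\tfrac\omega2(x+1/x)\big),\qquad x>0,$$
with $0<\nu<1$ and $\omega>0$. Then $F_{-1/2}=-P/(8x^4)$, where
$$P=\omega^2x^4+4\nu\omega x^3+(4\nu^2-8\nu-2\omega^2)x^2+4\omega(2-\nu)x+\omega^2.$$
By Descartes' rule there is either no inflection point, or there are two, $x_1<x_2$, with $P'(x_1)<0<P'(x_2)$. Now $A=\frac14(\omega x+\nu)P'-\omega P$ is the quadratic
$$A=\omega(\nu^2+4\nu+\omega^2)x^2-2\big(\omega^2(3-\nu)+\nu^2(2-\nu)\big)x+\omega\big(\nu(2-\nu)-\omega^2\big).$$
In the second case $A(x_1)<0<A(x_2)$, so the larger root of $A$ lies strictly between the inflection points.

## 5 Conclusions

In the real number model with elementary functions and a polynomial solver, starting partitions cannot be computed for any class of densities that includes all mixtures of four normals. With a single transformation $T_c$, three normals already suffice for this. Tolerating more inflection points per interval only moves the first limit by one component each. These results concern the partition, and do not exclude constructing hats by other means.

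Two questions remain open. One is the exact limit for a single transformation when $k\ge2$. The other is whether special functions, such as the normal distribution function, change the limits.
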